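# Smoothing the contours of gridded data: optimal rates require three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine whether a regression surface can be estimated at the optimal rate by smoothing nothing but its contours. The data lie on a regular $d$-dimensional grid, have Gaussian errors, and are interpolated linearly on the standard triangulation. A contour smoother is any operation on the interpolant that commutes with all continuous relabellings of height. For Hölder classes of order $\beta\le2$, we show that some contour smoother attains the optimal rate of mean squared error if and only if $d\ge3$. In the plane, every contour smoother obeys the same variance law on a flat surface, and the best rate for $\beta\le1$ is exactly $n^{-3\beta/(4\beta+3)}$. For $\beta=2$ and gradient bounded away from zero, the best planar rate lies between $n^{-4/7}$ and $n^{-18/35}$, up to logarithms, against the unrestricted rate $n^{-2/3}$. The proofs rest on percolation theory.

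*AMS subject classifications:* primary 62G08; secondary 62C20, 60K35

*Keywords:* Contour tree; Mean curvature motion; Minimax rate; Nonparametric regression; Percolation; Variance reduction

## 1. Introduction

We ask how much variance can be removed from a noisy surface by working on its contours alone. The question comes from Cheng and Hall [7]. They observed that a surface offers a degree of freedom which a curve lacks, since one can smooth along a contour without changing height. Their procedure starts from a conventional kernel estimator, which already converges at the optimal rate. This leaves open whether the extra degree of freedom can do the work by itself.

We answer the question for all methods that smooth each level set separately, in the sense of Section 2.2. The setting throughout is regression on a grid, with Gaussian errors and linear interpolation. There are three main conclusions.

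Firstly, one extra dimension is not enough. In the plane every such method has an intrinsic bandwidth. If that bandwidth covers $m$ observations, the variance on a flat surface is of order $m^{-3/4}$, whatever the method. Secondly, two extra dimensions are enough. For $d\ge3$ an explicit method has variance of order $m^{-1}$, and attains the optimal rate [19] for smoothness up to order two. Thirdly, the planar loss is not confined to flat regions. It persists for twice differentiable surfaces with nonvanishing gradient, which are the surfaces studied in [7].

Smoothing of level sets is a basic operation in image analysis; see [3]. Arias-Castro and Donoho [5] singled out the decision-theoretic analysis of such methods, and of mean curvature motion in particular, as a challenge. Our lower bounds cover that flow together with every other member of the class. The functionals we study are the simple quasi-states of Aarnes [1], and the one used in our upper bounds comes from that theory; see also [2]. What is new here is their statistical behaviour.

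Curvature-driven coarsening has been linked to critical percolation in the physics literature [4]. We rely on the percolation results of [9,12,15,18]. The scale used in Sections 4.5 and 4.6 is that of gradient percolation [16]. The idea of bounding the information revealed by an exploration is taken from [8]; see also [17]. Coexistence of two percolating phases in three dimensions goes back to [6], and our slab argument is adapted from [11, Chapter 7].

Section 2 defines the methods and explains informally why dimension matters. The results are stated in Section 3 and proved in Section 4.

## 2. Methodology

### 2.1. The model

Let $\mathscr D=[-2,2]^d$, let $h$ be the reciprocal of an integer, and put $n=h^{-d}$, which is of the order of the sample size. At each *node* $hj\in\mathscr D$, where $j\in\mathbb Z^d$, we observe
$$Y_j=g(hj)+Z_j ,$$
the errors $Z_j$ being independent and $N(0,1)$.

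Cut each grid cube into $d!$ simplices according to the order of the coordinates. Two nodes are then adjacent when their indices differ by plus or minus a nonzero vector of zeros and ones. For $d=2$ this graph is the triangular lattice.

The elementary estimator $\hat g$ is linear on each simplex and interpolates the data. Thus $\hat g=\bar g+Z$, where $\bar g$ and $Z$ are the interpolants of $g$ and of the errors.

### 2.2. Contour smoothers

A *contour* of a continuous function is a connected component of one of its level sets. A *contour functional* is a map $\zeta:C(\mathscr D)\to\mathbb R$ such that
$$\zeta(\Psi\circ u)=\Psi\{\zeta(u)\}\quad\text{for all } u\in C(\mathscr D)\text{ and all continuous }\Psi:\mathbb R\to\mathbb R. \tag{2.1}$$
A *contour smoother* assigns a nonrandom contour functional $\zeta_x$ to each node $x$, and estimates $g(x)$ by $\zeta_x(\hat g)$. The dependence on $x$ and $n$ is arbitrary.

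To interpret (2.1), take any inclusion-preserving rule $F$ for smoothing closed sets. Suppose that applying it to the level sets of $u$ produces the level sets of a new function $Tu$. If $Tu(x)=\theta$ then
$$x\in F(\{u=\theta\})\subseteq F(\{\Psi\circ u=\Psi(\theta)\}),$$
and so $u\mapsto Tu(x)$ satisfies (2.1).

It matters that $\Psi$ need not be monotone. The ordinary median filter commutes with monotone relabellings, and on smooth surfaces it converges as fast as a linear filter [13].

We define the *bandwidth* of $\zeta$ by applying it to cones:
$$\ell=\min_{z\in\mathscr D}\zeta(|\cdot-z|).$$
The minimum is attained, by Lemma 4.1(c), and we call a minimiser $z$ the *centre* of $\zeta$.

### 2.3. Two examples

*Mean curvature motion.* The local linear method of [7] averages a surface $u$ along a segment that approximates its contour. For a tangent segment of half-length $\delta$ and direction $\xi$, the result is $u+\frac16\delta^2u_{\xi\xi}+o(\delta^2)$. Repeating this step leads formally to the level set equation $\partial_tu=u_{\xi\xi}$ of mean curvature motion.

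In any dimension this flow commutes with all continuous relabellings [10, Theorem 2.8]. Extend $u$ by composing it with a fixed retraction of $\mathbb R^d$ onto $\mathscr D$ that is constant outside a bounded set. The value of the flow at a given place and time is then a contour functional.

*The contour median.* Let $x\in[-1,1]^d$ be a node, and let $k\le1/h$ be a positive integer. The window $Q=x+[-kh,kh]^d$ contains an odd number $m=(2k+1)^d$ of nodes. Call a connected set $A\subseteq Q$ *central* if each component of $Q\setminus A$ contains fewer than $m/2$ nodes.

Every $u\in C(Q)$ has a central contour. Indeed, since a cube is unicoherent, the contours of $u$ form a dendrite, known as the contour tree [14,21]. The images of the nodes span a finite subtree, and its weighted centroid is central.

The central contour is unique. Suppose $A$ and $A'$ are disjoint connected sets, and let $U$ be the component of $Q\setminus A$ containing $A'$. Then $Q\setminus U$ is connected and misses $A'$. One of $U$ and $Q\setminus U$ contains more than $m/2$ nodes, so $A$ and $A'$ are not both central.

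The *contour median* $M(u)$ is the height of the central contour. A connected set containing a central set is central, so $M$ satisfies (2.1).

### 2.4. Why dimension matters

The following account is informal. Suppose $g=0$. To decide whether its output exceeds a small level $s>0$, a contour functional can use only those components of $\{Z>s\}$ and $\{Z<s\}$ that are at least as wide as its bandwidth.

In the plane, zero is the percolation threshold. At the scale of $k$ nodes, the large components do not reveal the sign of $s$ reliably until $s$ exceeds $k^{-3/4}$. An average would detect $s$ at size $k^{-1}$.

In three dimensions the two sets can pass round one another, and both percolate. The single contour between them then comes close to a positive fraction of all the observations. Counting the nodes on either side of it is as effective, up to a constant, as taking a sample median.

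## 3. Theoretical properties

The model of Section 2.1 is assumed throughout. The letters $c$ and $C$ denote positive constants, which may change from line to line. In the theorems they depend at most on $d$ and $\beta$.

### 3.1. Variance in the plane

**Theorem 3.1.** *Let $d=2$, let $\zeta$ be any contour functional, with bandwidth $\ell$, and put $k=\max(\ell/h,1)$. Then $\zeta(Z)$ is symmetrically distributed, and*
$$c\exp(-Cks^{4/3})\le P\{\zeta(Z)\ge s\}\le C\exp(-cks^{4/3}),\qquad0\le s\le1 .$$
*Moreover, $ck^{-3/2}\le\operatorname{var}\zeta(Z)\le Ck^{-3/2}$.*

The constants do not depend on $\zeta$, so the bandwidth alone determines the order of the variance. The lower bound on the tail also shows that no weak limit of $k^{3/4}\zeta(Z)$, as $k\to\infty$, is normal.

### 3.2. Variance in three or more dimensions

**Theorem 3.2.** *Let $d\ge3$. There is $s_0>0$, depending only on $d$, with the following property. If $f$ is affine, vanishes at the centre of $Q$, and satisfies $|f|\le s_0$ on $Q$, then $M(f+Z)$ has mean zero and*
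$$\operatorname{var}M(f+Z)\le C/m .$$
*Furthermore, as $k\to\infty$, $m^{1/2}M(Z)$ converges in distribution to $N(0,\tau_d^2)$, where $1\le\tau_d<\infty$.*

### 3.3. Optimal rates

For $0<\beta\le1$, let $\mathscr H_\beta$ consist of the functions on $\mathscr D$ with $|g|\le1$ and $|g(x)-g(y)|\le|x-y|^\beta$. For $1<\beta\le2$ we ask instead that $|g|\le1$, $|\nabla g|\le1$ and $|\nabla g(x)-\nabla g(y)|\le|x-y|^{\beta-1}$.

The *risk* of an estimator is its mean squared error, averaged over the nodes in $[-1,1]^d$. Let $\mathscr R_n(\mathscr H)$ be the infimum, over contour smoothers, of the maximum risk on a class $\mathscr H$. If all estimators are allowed, the corresponding quantity for $\mathscr H_\beta$ is of order $n^{-2\beta/(2\beta+d)}$ [19]. The usual proof by Assouad's lemma [20] applies unchanged to an average over nodes.

**Theorem 3.3.** *Let $0<\beta\le2$, and let $n$ be sufficiently large.*

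(a) *If $d=1$ then $\mathscr R_n(\mathscr H_\beta)\ge\frac12$.*

(b) *If $d=2$ then $\mathscr R_n(\mathscr H_\beta)\ge c\,n^{-3\beta/(4\beta+3)}$. For $\beta\le1$ the contour median attains this rate.*

(c) *If $d\ge3$ then $\mathscr R_n(\mathscr H_\beta)\asymp n^{-2\beta/(2\beta+d)}$, and the contour median attains this rate.*

*In particular, a contour smoother can attain the optimal rate if and only if $d\ge3$.*

### 3.4. Sloping surfaces in the plane

Cheng and Hall found that, on a slope, variance falls in inverse proportion to the length of contour used. The second term in the next bound has the same form.

**Theorem 3.4.** *Let $d=2$ and $k\ge2$. Let $f$ be affine, with $f(x+hj)=a\cdot j$, and suppose that $\alpha=\max(|a_1|,|a_2|)\le1/k$. Then*
$$E\,M(f+Z)^2\le C(\log k)^{18}\,(k^{-3/2}+\alpha^{2/7}k^{-1}).$$
*Consequently, for $1<\beta\le2$ and large $n$,*
$$\mathscr R_n(\mathscr H_\beta)\le C\,n^{-9\beta/(14\beta+7)}(\log n)^{18}.$$

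A gradient condition does not restore the optimal rate. Let $\mathscr H_2^+$ be the set of $g\in\mathscr H_2$ such that $|\nabla g|\ge\frac18$ on $\mathscr D$.

**Theorem 3.5.** *If $d=2$ and $n$ is sufficiently large, then*
$$\mathscr R_n(\mathscr H_2^+)\ge c\,n^{-4/7}(\log n)^{-8/5}.$$

Thus, for these data, any planar method that attains the rate $n^{-2/3}$ must violate (2.1). Methods such as that of [7] do so by averaging the heights of different contours of the data.

### 3.5. Limitations

We have not found the exact planar exponent for $1<\beta\le2$. For $\beta=2$ it lies in $[18/35,\,6/11]$ on $\mathscr H_2$, and in $[18/35,\,4/7]$ on $\mathscr H_2^+$. The planar exponents rely on results for the triangular lattice, and we make no claim about other interpolation schemes. Theorem 3.2 concerns the contour median, and does not assert that mean curvature motion is optimal when $d\ge3$.

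## 4. Proofs

Distances between nodes, and diameters of sets of nodes, are measured in the maximum norm and in units of $h$. Other distances are Euclidean. When convenient we extend the errors $Z_j$ to the whole lattice. Harris's inequality, that increasing events are positively correlated, is used repeatedly.

### 4.1. Preliminaries

Call $A\subseteq\mathscr D$ a *carrier* of $\zeta$ if $\zeta(v)>0$ for some continuous $v\ge0$ that vanishes off $A$. Parts (a)–(c) of the next lemma are familiar properties of quasi-states.

**Lemma 4.1.** *Let $\zeta$ be a contour functional with bandwidth $\ell$ and centre $z$.*

(a) *Any two carriers intersect.*

(b) *If $\zeta(u)>\theta$ then some component of $\{u>\theta\}$ is a carrier. The same holds with both inequalities reversed.*

(c) $|\zeta(u)-\zeta(v)|\le\sup|u-v|$.

(d) *Every carrier has diameter at least $\ell$, and meets every ball with centre $z$ and radius greater than $\ell$.*

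**Proof.** Suppose $v,v'\ge0$ and $vv'=0$, and put $t=\zeta(v-v')$. By (2.1),
$$\zeta(v)=t^+,\qquad\zeta(v')=t^-,\qquad\zeta(v+v')=|t|.$$
This proves (a), and shows that $\zeta$ is additive on such pairs.

For (b), take $\theta<\theta'<\zeta(u)$. Finitely many components of $\{u>\theta\}$ cover the compact set $\{u\ge\theta'\}$. The function $(u-\theta')^+$ is the sum of its restrictions to them, and $\zeta$ is positive on it. By additivity, $\zeta$ is positive on one of the restrictions. For the reversed statement, use $\zeta(-u)=-\zeta(u)$.

If $u\le v$ and $\zeta(v)<\theta<\zeta(u)$, then $\{u>\theta\}$ and $\{v<\theta\}$ are disjoint carriers, which is impossible. So $\zeta$ is monotone. It also commutes with adding constants, and (c) follows.

If $R>\ell$ then $\zeta\{(R-|\cdot-z|)^+\}>0$, so the ball of radius $R$ about $z$ is a carrier. If $R<\ell$ then, in the same way, $\{|\cdot-y|>R\}$ is a carrier for every $y\in\mathscr D$. Now (d) follows from (a). ∎

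*Clusters.* Let $u$ be linear on each simplex, and let $s$ be a level not attained at a node. Colour a node *high* if $u>s$ there, and *low* otherwise. A *cluster* is a maximal connected set of nodes of one colour.

On each simplex, and on each face of one, the set $\{u>s\}$ is convex, and it contains a vertex if it is nonempty. Hence each component $H$ of $\{u>s\}$ contains exactly one high cluster. Every point of $H$ is less than one lattice unit, in each coordinate, from a node of that cluster. An edge with neither end in $H$ misses $H$.

Let $d\ge2$, and consider a box each of whose sides contains at most $k$ lattice coordinates. Its complement in $Q$ is connected and contains more than $m/2$ nodes. So the box contains no central set. This has two consequences.

- **(M1)** The bandwidth of $M$ is at least $kh/2$.
- **(M2)** If $M(u)>s$ then $\{u>s\}\cap Q$ has a central component $H$, whose cluster has diameter at least $k$.

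*Percolation.* Consider site percolation on the triangular lattice. A lattice rectangle has either an open left–right crossing or a closed top–bottom crossing, but not both. We refer to this as duality.

Let $L(p)$ be the characteristic length [15, Section 3.1], and fix $K\ge1$. We use four known results.

1. As $p\to\frac12$, $L(p)\asymp|p-\frac12|^{-4/3}$. The exponent comes from [12,18], and the estimate up to constants from [9, Section 1.1].
2. For $r\le L(p)$, a $Kr\times r$ rectangle is crossed the long way with probability at least $c$ [15, Section 3.2].
3. For $p<\frac12$, it is crossed the short way with probability at most $C\exp\{-cr/L(p)\}$ [15, Section 7.4].
4. Let $A(r)$ be the event that an open path and a closed path lead from neighbours of a given node to distance $r$. If $r\le L(p)$ and all site probabilities lie between $p$ and $1-p$, then $P\{A(r)\}\asymp r^{-1/4}$ ([15, Section 6.1] and [9, Theorem 1.3]).

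They imply the following, with constants depending on $K$.

- **(P1)** For $0\le s\le1$, the nodes with $Z_j>s$ cross a $Kr\times r$ rectangle the long way with probability at least $c\exp(-Crs^{4/3})$.
- **(P2)** For $s\ge0$, they cross it the short way with probability at most $C\exp(-crs^{4/3})$.
- **(P3)** If all site probabilities are within $Kr^{-3/4}$ of $\frac12$, then $P\{A(r)\}\le Cr^{-1/4}$.

For (P1), join $O(1+rs^{4/3})$ crossings at scale $\min\{r,L(p)\}$, using Harris's inequality. For (P2) with $s\ge4$, count self-avoiding paths to obtain the bound $(Kr+1)6^re^{-rs^2/2}$. The remaining cases follow directly from results 1, 3 and 4.

### 4.2. Proof of Theorem 3.1

For $\lambda>0$ and $v\in\mathbb R^2$, let $\Gamma(\lambda,v)$ be the set of $y$ such that some coordinate of $y/\lambda-v$ is within $\frac1{10}$ of an integer. It is a union of horizontal and vertical corridors.

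**Lemma 4.2.** *In the setting of Theorem 3.1, let $z$ be the centre of $\zeta$, let $0\le s\le1$, and put $B=\{y\in\mathscr D:|y-z|\le500kh\}$. With probability at least $c\exp(-Cks^{4/3})$,*
$$\zeta(f+Z)\le\sup_Bf-s\quad\text{for all }f\in C(\mathscr D).$$
*If $\lambda\ge100h$ and $5\lambda\le\ell<10\lambda$, the same is true with $B$ replaced by $B\cap\Gamma(\lambda,v)$, for any given $v$.*

**Proof.** We start with the second statement. A bounded number of corridors meet the square $z+[-40\lambda,40\lambda]^2$. In each of them, ask for a path of nodes with $Z_j<-s$ that runs the full length of the square. By (P1) and Harris's inequality, all these paths exist with the stated probability.

Each point within $2\ell$ of $z$ is enclosed by four of the corridors, forming a square frame of outer side $2.2\lambda$. A curve that starts at the point and avoids the paths cannot leave the frame, whose diameter is less than $\ell$.

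Put $\theta=\sup_{B\cap\Gamma}f-s$. The set $\{f+Z>\theta\}$ avoids the paths. Each of its components therefore either misses the ball of radius $2\ell$ about $z$, or has diameter less than $\ell$. By Lemma 4.1(b) and (d), $\zeta(f+Z)\le\theta$.

If $\ell\ge500h$, the first statement follows on taking $\lambda=\ell/5$. If $\ell<500h$, then with probability at least $c$ we have $Z\le-1$ on the ball of radius $500h$ about $z$. Every carrier meets that ball, and the conclusion follows again. ∎

The symmetry of $\zeta(Z)$ is a consequence of $\zeta(-u)=-\zeta(u)$. Lemma 4.2 with $f=0$ gives the lower bound on the tail. Taking $s=k^{-3/4}$ gives the lower bound on the variance.

Now suppose $\zeta(Z)>s$, where $s\ge0$, and let $k\ge100$. By Lemma 4.1, a component of $\{Z>s\}$ comes within $2\ell$ of $z$ and has diameter at least $\ell$. Hence a high path starts within $3\ell$ of $z$ and travels a lattice distance of at least $k/4$.

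Cover the possible starting points by a bounded number of lattice squares of side $r=\lfloor k/8\rfloor$. Each square is surrounded by four $3r\times r$ rectangles, and the path crosses one of these the short way. By (P2),
$$P\{\zeta(Z)>s\}\le C\exp(-cks^{4/3}),\qquad s\ge0 .$$
For $k<100$ the same bound holds, since by Lemma 4.1(d) one of a bounded number of errors must exceed $s$. This gives the upper bound on the tail, and integration gives the upper bound on the variance. ∎

### 4.3. Proof of Theorem 3.2

Index the nodes of $Q$ by $V=\{-k,\dots,k\}^d$, and put $u=f+Z$. We may suppose $k$ is large. Clusters are taken within $V$. A *slab* is a set $\{j\in V:j_i\in\{l,l+1\}\}$, where $-k\le l<k$.

**Lemma 4.3.** *There are $p_0<\frac12$ and $\delta>0$, depending only on $d$, with the following property. If nodes are open independently, each with probability at least $p_0$, then any two nodes of a slab are joined by an open path in that slab with probability at least $\delta$.*

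**Proof.** First let $d=3$, take the slab to be $\{-k,\dots,k\}^2\times\{0,1\}$, and let every probability equal $p$. For $v\in\{-k,\dots,k-1\}^2$ put
$$U(v)=(v+\{0,1\}^2)\times\{1\}.$$
This set is connected, and its four nodes are adjacent to $(v,0)$. If $v$ and $v'$ are adjacent then $U(v)$ and $U(v')$ intersect. Call $v$ *good* if $(v,0)$ is open or all of $U(v)$ is open. A path of good sites then yields a connected open set in the slab.

Write the state of each upper node as the maximum of four independent Bernoulli variables with mean $\varepsilon=1-(1-p)^{1/4}$. Allot one of these to each set $U(v)$ containing the node. This shows that the good sites dominate independent percolation on the triangular lattice with parameter
$$p'=p+(1-p)\varepsilon^4 .$$
Choose $p=p_0<\frac12$ so that $p'>\frac12$.

At parameter $p'$, any two sites of a square are joined within it with probability at least $c$. To see this, start from an open unit square at either site. Enlarge it within the given square, doubling its width and height alternately (or stopping at the full size), and require a crossing in the direction of each enlargement. Successive crossings meet. Finally, require both crossings of the whole square. By duality and (P2), a crossing at scale $r$ fails with probability at most $Ce^{-cr}$. Harris's inequality now gives the claim.

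Opening a bounded number of further nodes at each end proves the lemma for $d=3$. For $d>3$, join at most $d$ paths lying in three-dimensional coordinate sections of the slab. Larger site probabilities only help. ∎

Choose $s_0>0$ so that $P(Z_0>2s_0)\ge p_0$. At every level $s$ with $|s|\le s_0$, Lemma 4.3 then applies to both colours. Say that a cluster *spans* direction $i$ if it meets both faces $j_i=\pm k$.

**Lemma 4.4.** *Let $|s|\le s_0$.*

(a) *The probability that the cluster of a given node has diameter at least $r$, yet spans fewer than $d-1$ directions, is at most $Ce^{-cr}$.*

(b) *The probability that two clusters of the same colour both have diameter at least $k$ is at most $Ce^{-ck}$.*

**Proof.** (a) The cluster of the given node $v$ extends at least $r/2$ from $v$ in one of $2d$ directions, say $+e_i$. For $l=v_i,v_i+2,\dots$, condition on the colours in $\{j_i\le l\}$.

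If the cluster reaches layer $l$, then $v$ is joined within $\{j_i\le l\}$ to a node $v^*$ of that layer. With conditional probability at least $\delta^2$, the node $v^*+e_i$ is joined, in the same colour, to two opposite corners of the next slab. The cluster then spans every direction other than $i$. The event in question requires $\lfloor r/4\rfloor$ successive failures of this trial.

(b) By (a), we may assume that both clusters span at least $d-1$ directions. Since $d\ge3$, they span a common direction $i$. Fix two nodes of the same colour on the face $j_i=-k$, and explore as before. If both are joined to layer $l$, the next slab joins them to each other with conditional probability at least $\delta$. There are $k$ such trials, and only polynomially many pairs of nodes. ∎

*Step 1: a local vote.* From each $j\in V$ draw a ray of nodes, beginning with $j$. Its direction is $-e_1$ if the first nonzero coordinate of $j$ is positive, and $e_1$ otherwise.

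For $1\le r\le k$, look among the first $r$ nodes of the ray for the first whose cluster has diameter at least $r$. Put $\eta_j^{(r)}(s)=1$ if this node is high, $-1$ if it is low, and $0$ if there is no such node. Put $\eta_j^{(0)}=0$, and write
$$S^{(r)}(s)=\sum_{j\in V}\eta_j^{(r)}(s),\qquad S=S^{(k)} .$$
The variable $\eta_j^{(r)}$ depends only on nodes within distance $2r$ of $j$.

The ray passes through $\lfloor r/2\rfloor$ disjoint slabs. In each of them, with probability at least $\delta$, a node of the ray is joined by a high path to distance $k$. Hence
$$P(\eta_j^{(r)}=0)\le Ce^{-cr}. \tag{4.1}$$

Suppose that $M(u)>s$, that no $\eta_j^{(k)}$ vanishes, and that the event in Lemma 4.4(b) does not occur. Let $H$ be as in (M2). Each $j$ with $\eta_j^{(k)}=-1$ is joined along its ray, avoiding $H$, to the unique low cluster of diameter at least $k$. All such $j$ therefore lie in one component of $Q\setminus H$, and there are fewer than $m/2$ of them.

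The same argument applies with the colours exchanged. Thus, outside an event of probability at most $Ce^{-ck}$,
$$M(u)>s\ \Rightarrow\ S(s)>0,\qquad M(u)<s\ \Rightarrow\ S(s)<0. \tag{4.2}$$

*Step 2: fluctuations.* Let $r<k$. If $\eta_j^{(r+1)}\ne\eta_j^{(r)}$, then either $\eta_j^{(r)}=0$ or one of $r$ given nodes has a cluster of diameter exactly $r$. By (4.1) and Lemma 4.4(a), this has probability at most $Ce^{-cr}$.

Put $D^{(r)}=S^{(r+1)}-S^{(r)}$, and split its terms into $(4r+5)^d$ residue classes of independent variables. A sum of at most $m$ independent centred variables, each with $L^4$ norm at most $\varepsilon$, has $L^4$ norm at most $2m^{1/2}\varepsilon$. Hence
$$\|D^{(r)}-ED^{(r)}\|_4\le Cm^{1/2}e^{-cr},\qquad\|S-ES\|_4\le Cm^{1/2}. \tag{4.3}$$

*Step 3: drift.* The law of $u$ is unchanged on replacing $u_j$ by $-u_{-j}$. The map $j\mapsto-j$ preserves the triangulation, and the system of rays apart from the one at the origin. So $M(u)$ is symmetrically distributed, and $|ES(0)|\le1$.

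As $s$ increases, high clusters shrink and low clusters grow. Therefore $\eta_j^{(k)}(s)$ is nonincreasing in $s$. For $|j_d|\le k-2$ and $0<s\le s_0$, consider three independent events:

- $0<u_j<s$;
- in the slab just above $j$, nodes with $u>0$ join $j+e_d$ to distance $k$;
- in the slab just below $j$, nodes with $u<0$ join $j-e_d$ to distance $k$.

Together they have probability at least $cs\delta^2$. They imply that $\eta_j^{(k)}(0)=1$ and $\eta_j^{(k)}(s)=-1$. It follows that
$$ES(s)\le1-csm,\qquad0\le s\le s_0. \tag{4.4}$$

*Step 4: variance.* By (4.2)–(4.4), Markov's inequality and symmetry,
$$P\{|M(u)|>s\}\le C(s^2m)^{-2},\qquad0<s\le s_0 .$$
Hence $E\min\{M(u)^2,s_0^2\}\le C/m$. Since $|M(u)|\le\max_j|u_j|$, the remaining part of $EM(u)^2$ is at most
$$m\,P\{|M(u)|>s_0\}+\sum_jE(u_j^2;\,u_j^2>m)\le C/m .$$

*Step 5: normality.* Let $f=0$, so that $ES^{(r)}(0)=0$ for every $r$. For a bounded function $F$ of finitely many of the variables $Z_i-s$,
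$$\frac{d}{ds}EF=-\operatorname{cov}\Big(F,\sum_iZ_i\Big). \tag{4.5}$$
Apply (4.5) and the Cauchy–Schwarz inequality to each term of $D^{(r)}$. This gives $|ED^{(r)}(s)|\le C|s|me^{-cr}$. With (4.3), it follows that for $s=ym^{-1/2}$,
$$m^{-1/2}\|S(s)-S^{(r)}(s)\|_2\le C(1+|y|)e^{-cr}.$$

Fix $r$. The terms of $S^{(r)}$ are bounded and have finite range of dependence. Apart from $o(m)$ of them, they are stationary in each half of $V$, and the two halves are reflections of one another. Their means are smooth functions of $s$, and the variance of $S^{(r)}(s)-S^{(r)}(0)$ is $o(m)$. By the central limit theorem for finitely dependent fields,
$$m^{-1/2}S^{(r)}(ym^{-1/2})\to N(-\mu_ry,\sigma_r^2).$$
By (4.5), $\mu_r\le\sigma_r$.

The bounds on $D^{(r)}$ show that $\mu_r\to\mu$ and $\sigma_r\to\sigma$, say, and that $m^{-1/2}S(ym^{-1/2})\to N(-\mu y,\sigma^2)$. By (4.4), $\mu>0$. Now (4.2) gives the result, with $\tau_d=\sigma/\mu$. ∎

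### 4.4. Proof of Theorem 3.3

If $d=1$, every $u$ is a relabelling of the identity function. So $\zeta(u)=u(z)$, where $z=\zeta(\mathrm{id})\in\mathscr D$. Since $\operatorname{var}\hat g(z)\ge\frac12$, part (a) follows.

For the upper bounds, put $f(y)=\nabla g(x)\cdot(y-x)$ if $\beta>1$, and $f=0$ otherwise. Then $|\bar g-g(x)-f|\le C(kh)^\beta$ on $Q$. By Lemma 4.1(c), applied on $Q$,
$$E\{M(\hat g)-g(x)\}^2\le2E\,M(f+Z)^2+C(kh)^{2\beta}. \tag{4.6}$$
For $d\ge3$, use Theorem 3.2 with $kh\asymp n^{-1/(2\beta+d)}$. For $d=2$ and $\beta\le1$, use Theorem 3.1 and (M1) with $kh\asymp b$, where
$$b=h^{3/(4\beta+3)},\qquad b^{2\beta}=(h/b)^{3/2}=n^{-3\beta/(4\beta+3)} .$$

It remains to prove the lower bound in (b). Take a contour smoother with maximum risk $R$, and let $\ell(x)$ be the bandwidth of $\zeta_x$. Apply Theorem 3.1 with $g=0$. It shows that the proportion of nodes in $[-1,1]^2$ with $\ell(x)<5b$ is at most $CRb^{-2\beta}$.

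Let $\psi:\mathbb R^2\to[0,1]$ be smooth and $\mathbb Z^2$-periodic. Let it vanish when either coordinate is within $\frac15$ of an integer, and equal 1 when both are at least $\frac14$ from the integers. For $\lambda=2^ib\le2$, with $i\ge0$, and for $v\in\{0,\frac12\}^2$, put
$$g_{\lambda,v}(y)=c_0\lambda^\beta\psi(y/\lambda-v).$$
If $c_0$ is small then this function is in $\mathscr H_\beta$. Its interpolant vanishes on $\Gamma(\lambda,v)$.

Suppose $5\lambda\le\ell(x)<10\lambda$. For one of the four values of $v$ we have $g_{\lambda,v}(x)=c_0\lambda^\beta$. For that regression function, Lemma 4.2 with $s=0$ gives $\zeta_x(\hat g)\le0$ with probability at least $c$. So the proportion of such nodes is at most $CR\lambda^{-2\beta}$.

No bandwidth exceeds the diameter of $\mathscr D$, so these cases cover all the nodes. Summing over $\lambda$ gives $1\le CRb^{-2\beta}$, as required. ∎

### 4.5. Proof of Theorem 3.4

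We may suppose that $k$ is large and, by the symmetries of the triangulation, that $a_1=\alpha$. Put $W=\lceil\alpha^{-4/7}\rceil$.

If $\alpha=0$ or $k<W(\log k)^5$, then
$$|M(f+Z)-M(Z)|\le2\alpha k\le Ck^{-3/4}(\log k)^9,$$
and the bound follows from Theorem 3.1 and (M1). Assume from now on that $k\ge W(\log k)^5$.

Put $r=\lceil W(\log k)^2\rceil$, and fix a level $s$ with $0\le s\le\alpha r$. Define $u_j=a\cdot j+Z_j$ on the whole lattice, and take clusters in the whole lattice. Call a cluster *large* if its diameter is at least $r$. Let
$$t(j)=(a\cdot j-s)/\alpha$$
be the horizontal displacement of $j$ from the true contour. An event is *negligible* if its probability is $O(k^{-A})$ for every $A$.

*Step 1: location of large clusters.* Outside a negligible event, the following holds within distance $3k$ of the origin:
$$\text{large high clusters avoid }\{t\le-r/20\},\qquad\text{large low clusters avoid }\{t\ge r/20\}. \tag{4.7}$$
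For otherwise, a path of the less likely colour would cross one of $O(k^2)$ rectangles of width $\lfloor r/50\rfloor$ in the region $|t|\ge W$. Since $(\alpha W)^{4/3}\ge1/W$, (P2) bounds the probability of each such crossing by $Ce^{-cr/W}$.

*Step 2: connection of large low clusters.* Divide the rows of $V$ into bands of $W+1$ rows, each extended over the columns $|j_1|\le3k$. In a given band, let $\mathscr C$ be the set of nodes joined to its left end by low paths in the band. Call the band *good* if $\mathscr C$ contains every low top–bottom crossing of the band. We claim that each band is good with probability at least $c$.

Choose a column $j_1=l$ on which $|t|\le2W$ throughout the band. With probability at least $c$, the set $\mathscr C$ contains both a path from the left end to column $l+W$, and a top–bottom crossing of the square between columns $l$ and $l+W$.

To see this, join low crossings of overlapping $2W\times W$ rectangles and $W\times W$ squares. Each has probability at least $c$, by (P1). Those at distance $iW$ to the left of column $l$ fail with probability at most $Ce^{-ci}$, by duality and (P2). So Harris's inequality applies. In the same way, with probability at least $c$ a high path joins column $l$ to the right end, and then there is no low top–bottom crossing in $\{j_1\ge l\}$.

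Now condition on a value of $\mathscr C$ that contains the two low paths just described. A low top–bottom crossing outside $\mathscr C$ must lie in $\{j_1\ge l\}$. It uses only nodes whose colours are not fixed by the conditioning. With conditional probability at least $c$ there is no such crossing, and the claim is proved.

Different bands are independent. Hence, outside a negligible event, any $r/3$ consecutive rows of $V$ contain a good band.

*Step 3: counting.* Put $\xi_j^-=1$ if a lattice path, within distance $r$ of $j$, leads from $j$ to a large low cluster without meeting a large high cluster. Put $\xi_j^-=0$ otherwise. Define $\xi_j^+$ by exchanging colours, and let $N^\pm(s)=\sum_{j\in V}\xi_j^\pm$.

By duality, every square of side $r$ meets a large cluster, so $\xi_j^-+\xi_j^+\ge1$. By reflection through the origin,
$$EN^-(0)=EN^+(0)\ge m/2 .$$
Under (4.7), $\xi_j^-=1$ when $t(j)\le-3r$, and $\xi_j^-=0$ when $t(j)\ge3r$.

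Take $s=\alpha q$, where $q=\lceil4r^{3/2}k^{-1/2}\log k\rceil\le r$. In distribution, raising the level from 0 to $s$ is the same as moving the window $q$ columns to the left. In each row with $|j_2|\le k/2$, this raises the expected count by $q$, up to a negligible error. In the other rows it does not lower the expected count, since $\xi_j^-$ is nondecreasing in $s$. Hence
$$EN^-(s)\ge m/2+qk-1 .$$

Group the terms with $|t(j)|<3r$ into $O(k/r)$ blocks of $4r+1$ rows. Each block contributes at most $Cr^2$, and alternate blocks are independent. By Hoeffding's inequality, outside a negligible event,
$$N^-(s)\ge m/2+2r^{3/2}k^{1/2}\log k. \tag{4.8}$$

*Step 4: conclusion.* Suppose that $M(u)>s$ and that none of the negligible events occurs. Let $H$ be as in (M2); its nodes belong to a large high cluster. The set $V^-=\{j\in V:t(j)\le-r/20\}$ is connected, and by (4.7) it avoids $H$.

Consider $j\in V\setminus V^-$ with $\xi_j^-=1$, so that $|t(j)|<3r$. All but $Cr^2$ of these nodes have $|j_2|\le k-10r$, and are then at distance at least $6r$ from the boundary of $V$.

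Such a node is joined, avoiding $H$, to a large low cluster. Follow that cluster for a distance $\lceil r/2\rceil$. Either the path meets $V^-$, or it stays in $\{|t|\le r/20\}$ and so crosses $r/3$ rows. In the second case it crosses a good band, along which a low path leads to the left end. By (4.7), that path reaches $V^-$ before it leaves $V$.

Thus one component of $Q\setminus H$ contains at least $N^-(s)-Cr^2$ nodes. By (4.8) this number exceeds $m/2$, which contradicts the centrality of $H$.

Therefore $\{M(u)>\alpha q\}$ is negligible, and by symmetry so is $\{|M(u)|>\alpha q\}$. On that event we use the bound $|M(u)|\le\max_V|u_j|$. Since
$$\alpha q\le k^{-1}+C\alpha^{1/7}k^{-1/2}(\log k)^4,$$
the first assertion follows. For the second, use (4.6) with $\alpha\le h$ and $kh\asymp h^{9/(14\beta+7)}$. ∎

### 4.6. Proof of Theorem 3.5

Put
$$W=\lceil h^{-4/7}\rceil,\qquad w=hW,\qquad b=h^{2/7}(\log n)^{-2/5},\qquad\Delta=c_0b^2 .$$
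For large $n$ we have $\Delta\le w\le b$. With $\psi$ as in Section 4.4, define
$$g_\omega(y)=\tfrac14y_1+\Delta\,\omega(y)\,\psi(y/b),$$
where $\omega$ is constant, and equal to 0 or 1, on each cell of the lattice $b\mathbb Z^2$. If $c_0$ is small then $g_\omega\in\mathscr H_2^+$ and $\partial_1g_\omega\ge\frac18$.

Fix a node $x\in[-1,1]^2$ with $\psi(x/b)=1$. Such nodes form a proportion at least $c$ of the total. Let $g_0$ and $g_1$ be two of the functions $g_\omega$ that differ only on the cell containing $x$, with $g_1(x)=g_0(x)+\Delta$. It suffices to show that every contour functional satisfies
$$\sum_{i=0,1}E_i\{\zeta(\hat g)-g_i(x)\}^2\ge c\Delta^2. \tag{4.9}$$
Averaging over $\omega$ and $x$ then gives the theorem.

*Small bandwidths.* Suppose $\ell\le2w$. Apply Lemma 4.2 with $f=\bar g_0$ and $s=1003w$, and note that $ks^{4/3}\le C$. With probability at least $c$ we obtain $\zeta(\hat g)\le g_0(z)-w$. Likewise $\zeta(\hat g)\ge g_0(z)+w$ with probability at least $c$. This proves (4.9). Assume from now on that $\ell>2w$.

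*An exploration.* Colour the nodes at the level $\theta=g_0(x)+\Delta/2$. Let $G$ be the union, within $\mathscr D$, of the lines on which a coordinate belongs to $w\mathbb Z$. Reveal the observations on $G$. Then, whenever a triangle has two revealed vertices of opposite colours, reveal the third, taking triangles in a fixed order.

The resulting record determines $\hat g$ on $G$. It also determines the union $\Sigma$ of those contours at height $\theta$ that meet $G$.

We claim that two data surfaces $u,u'$ with the same record cannot satisfy $\zeta(u)>\theta>\zeta(u')$. If they did, Lemma 4.1 would give components of $\{u>\theta\}$ and $\{u'<\theta\}$ that intersect each other. Both have diameter greater than $2w$, so both meet $G$. Their union contains a curve that avoids $\Sigma$ and joins points $y,y'\in G$ with $u(y)>\theta>u(y')$.

The arc from $y$ to $y'$ in the contour tree of $u$ passes through height $\theta$. So some contour at that height separates $y$ from $y'$. This contour meets the connected set $G$, and is therefore part of $\Sigma$. It also meets the curve, a contradiction.

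It follows that some event determined by the record contains $\{\zeta(\hat g)>\theta\}$ and is disjoint from $\{\zeta(\hat g)<\theta\}$, up to null sets. By the Bretagnolle–Huber inequality [20, Chapter 2],
$$P_0\{\zeta(\hat g)\ge\theta\}+P_1\{\zeta(\hat g)\le\theta\}\ge\tfrac12e^{-I}, \tag{4.10}$$
where $I$ is the Kullback–Leibler divergence between the two laws of the record. By the chain rule,
$$I\le\tfrac12\Delta^2\sum_jP_0(j\text{ is revealed}), \tag{4.11}$$
the sum being over the nodes of the cell containing $x$.

*The chance of being revealed.* Let $\rho\le W$ be the lattice distance from $j$ to $G$, and put $\gamma=|g_0(hj)-\theta|$. We show that
$$P_0(j\text{ is revealed})\le\frac{C}{(1+\rho)(\gamma+w)}. \tag{4.12}$$
This is trivial for bounded $\rho$.

By induction, every revealed node is joined to $G$ by a path of its own colour. So if $j\notin G$ is revealed, the event $A(\rho)$ occurs at $j$. Both $w$ and the variation of $g_0$ within distance $\rho$ of $j$ are at most $C_1\rho^{-3/4}$, for some constant $C_1$. Put $K=\max(2C_1,3)$.

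If $\gamma\le K\rho^{-3/4}$, then (P3) gives the bound $C\rho^{-1/4}$, which implies (4.12).

If $\gamma>K\rho^{-3/4}$, then $\gamma/2\le|g_0-\theta|\le2\gamma$ within distance $\rho$ of $j$, and $L=\gamma^{-4/3}\le\rho/4$. The event $A(\rho)$ requires $A(L)$. It also requires a path of the less likely colour from distance $\rho/2$ to distance $\rho$. These two events are independent. By (P3) and (P2), their joint probability is at most
$$CL^{-1/4}e^{-c\rho/L}\le CL^{3/4}/\rho=C/(\rho\gamma).$$
This proves (4.12).

*Summation.* In each square cut out by $G$, the quantity $\gamma+w$ is constant up to a bounded factor, and $\sum_j(1+\rho)^{-1}\le CW\log n$. Since $\partial_1g_0\ge\frac18$, the sum of $(\gamma+w)^{-1}$ along a row of squares is at most $Cw^{-1}\log n$. The cell containing $x$ meets at most $Cb/w$ rows. Hence, by (4.11),
$$I\le C\Delta^2\,bWw^{-2}(\log n)^2\le Cb^5h^{-10/7}(\log n)^2=C .$$
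On each event in (4.10) the estimation error is at least $\Delta/2$. This proves (4.9). ∎
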